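# Estimating a Low-Rank Plus Block-Diagonal Covariance Matrix with High-Frequency Data When the Blocks Are Unknown

Claude

*Autonomous unpublished manuscript*

**Abstract**

Covariance matrices of stock returns are often modeled by $r$ latent factors plus a block-diagonal residual, with the blocks read from an industry classification. We ask how many observations it takes to replace that classification. For $d$ assets and unknown blocks of size at most $m$, a sample of order $m\log(ed/m)$ suffices when $r$ is fixed. With no condition on the loadings or on the eigenvalues of the blocks, our estimator has small relative error for the variance of every portfolio in a subspace of codimension $4r$. With pervasive factors, it estimates the precision matrix from $n$ returns at the minimax rate $\sqrt{m\log(ed/m)/n}$, for every $m\le d$. Neither the blocks nor the low-rank component need be identified. The results rest on a deterministic theorem: two such models that nearly agree on all portfolios of $10rm$ assets have nearly the same residual covariance outside one set of $10rm$ assets.

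**Keywords:** high-frequency latent factor model, industry classification, unknown blocks, precision matrix, minimax rate

## 1 Introduction

In the factor models of Ross (1976) and Chamberlain and Rothschild (1983), a few common shocks account for most of the comovement of returns. What remains still matters to an investor, because an optimized portfolio hedges much of its factor exposure. Aït-Sahalia and Xiu (2015) find that, after a few principal components are removed from intraday S&P 500 returns, the residual correlations form blocks that follow the Global Industry Classification Standard (GICS). Their estimator takes these blocks as known.

We ask what this knowledge is worth. The natural substitute is to remove the factors and cluster the residuals, but neither step need be feasible. Correlations too small to detect individually can add up to a large risk. A strong sector effect can be mistaken for a factor. Moreover, the eigenvalues of a block may grow with its size, so error bounds that scale with the norm of the residual covariance say little about hedged portfolios.

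We show that the classification is nevertheless worth at most a logarithmic factor in the minimax sample size. Let $d$ be the number of assets, $n$ the number of returns, and $m$ the largest block size. With known blocks, Theorem 4 of Aït-Sahalia and Xiu (2015) bounds the operator-norm error of the precision matrix by
$$m^3\left(\sqrt{\log d/n}+m/\sqrt d\right).$$
This vanishes only if $m=o(d^{1/8})$, whereas their largest sector has about 77 of 500 stocks. With unknown blocks, we obtain
$$\sqrt{m\log(ed/m)/n}$$
for every $m\le d$, together with a matching lower bound. The price is a condition on how far the spot covariance moves within the estimation window, and a bound on the Sharpe ratio. If nothing is assumed about the factors, the same rate holds for relative portfolio risk in all but $4r$ directions.

Our paper belongs to the literature on factor-based covariance estimation. Fan, Furger, and Xiu (2016) use GICS blocks with observable factors, and Dai, Lu, and Xiu (2019) allow for microstructure noise. Fan, Liao, and Mincheva (2013) threshold the residual covariance, which requires no classification. They obtain the rate $m(\sqrt{\log d/n}+d^{-1/2})$ when its eigenvalues are bounded. For general sparse covariance matrices the factor $m$ is unavoidable (Cai and Zhou, 2012), so our improvement relies on the block structure. Chandrasekaran, Parrilo, and Willsky (2012) separate sparse and low-rank components under identifiability conditions, which we do not impose.

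A second literature learns the groups from data. Ando and Bai (2017) and Zhang, Pan, Yao, and Zhou (2024) recover groups that have their own factors. Devijver and Gallopin (2018) bound the Hellinger risk of block selection in a Gaussian model without factors. Misra, Vuffray, and Lokhov (2020) recover sparse graphical models without condition-number bounds, assuming a minimum edge strength and no latent variables. Closest to our model are Žignić, Begušić, and Kostanjčar (2024), who cluster principal component residuals and evaluate the result on simulated and market data. We know of no earlier sharp operator-norm rate for this model.

Our proofs borrow several devices. Eliminating the factors with a few variables goes back at least to Anderson and Rubin (1956). The block-diagonal part of a matrix is an average of sign changes, see Bhatia (2000). We pass from most sign changes to all of them by the self-correction idea of Blum, Luby, and Rubinfeld (1993). Lemma 2 uses a maximum-volume basis, as in Awerbuch and Kleinberg (2008). Lemma 1 is a version of Theorem 2.1 of Koike (2023), and the lower bounds follow the sparse PCA constructions of Vu and Lei (2012) and Cai, Ma, and Wu (2015).

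Section 2 states the model. Section 3 treats identification, estimation, and rates. Section 4 concludes, and the appendix gives the proofs.

## 2 Model Setup and Assumptions

We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_{\mathrm{MAX}}$ for the largest absolute entry, and $\preceq$ for the positive-semidefinite order. For $M\succeq0$, let $M[w]=w^\intercal Mw$ and $|w|_M=M[w]^{1/2}$. For a set $A$ of assets, $\mathbb R^A$ is the space of portfolios supported on $A$, and $w_A$ is the coordinate projection of $w$ onto it. The submatrices $M_{AA}$ and $B_A$ have the usual meaning.

We write $M\sim_\epsilon M'$ on a subspace $\mathcal V$ if
$$e^{-\epsilon}M[w]\le M'[w]\le e^{\epsilon}M[w]\qquad\text{for all }w\in\mathcal V,$$
and omit $\mathcal V$ when it is the whole space. This relation implies
$$|x^\intercal(M'-M)y|\le(e^\epsilon-1)\,|x|_M|y|_M,\qquad x,y\in\mathcal V.\tag{1}$$
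The positive constants $C$ and $c$ may change from line to line. They depend only on $r$ and on the constant $K$ below.

We observe a $d$-dimensional log price at times $i/n$, $0\le i\le n$, with returns $\Delta_i^nY=Y_{i/n}-Y_{(i-1)/n}$. It follows the model
$$Y_t=\beta X_t+Z_t.$$
Here $\beta$ is a constant $d\times r$ matrix, $1\le r\le d$. The unobserved processes $X$ and $Z$ are continuous Itô semimartingales with spot covariances $e_t$ and $g_t$, and $[X,Z]=0$. Let $\mu_t$ be the drift of $Y$. The target is the integrated covariance
$$\Sigma=BB^\intercal+\Gamma,\qquad B=\beta \mathrm E^{1/2},\quad \mathrm E=\int_0^1e_t\,dt,\quad\Gamma=\int_0^1g_t\,dt.$$

**Assumption 1.** *There are nonrandom positive-definite matrices $e_*$ and $g_*$ and a constant $K\ge1$ such that, for all $t$,*
$$K^{-1}e_*\preceq e_t\preceq Ke_*,\qquad K^{-1}g_*\preceq g_t\preceq Kg_*,\qquad \mu_t^\intercal c_*^{-1}\mu_t\le K,$$
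*where $c_*=\beta e_*\beta^\intercal+g_*$.*

The matrices $e_*$ and $g_*$ are unknown and may be arbitrarily ill-conditioned. For example, $g_t$ may be a sum of fixed positive-semidefinite sector and firm components, each with its own stochastic multiplier in $[1/K,K]$. Leverage effects and volatility jumps are allowed. Assumption 1 neither implies nor follows from the entrywise bounds of Aït-Sahalia and Xiu (2015).

**Assumption 2.** *There is an unknown partition of the assets into blocks of size at most $m\le d$ for which every $g_t$ is block diagonal.*

Our main upper bounds use only these two assumptions. To compare rates with the literature, we will also use the customary normalizations.

**Assumption 3.** *Almost surely, $\|\beta\|_{\mathrm{MAX}}\le K$, $\beta^\intercal\beta\succeq (d/K)\mathrm I$, $\mathrm E\succeq \mathrm I/K$, $\|\Gamma\|_{\mathrm{MAX}}\le K$, and $\Gamma\succeq\mathrm I/K$.*

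This still allows $\|\Gamma\|$ to be of order $m$.

## 3 Econometric Analysis

### 3.1 Identification

Let $\mathcal M(r,m)$ consist of all pairs $(B,\Gamma)$ in which $B$ is $d\times r$ and $\Gamma$ is positive definite and block diagonal for some partition into blocks of size at most $m$.

The pair is not identified by $\Sigma$. Consider $\Sigma=\mathrm I+\sum_{j=1}^{2r}b_jb_j^\intercal$, where the $b_j$ have disjoint supports of size $m$. Any $r$ of these vectors can serve as loadings, with the others as sector effects. Two complementary choices disagree about the residual variances of $2rm$ assets.

The next theorem shows that the ambiguity is never of larger order, even if only small portfolios are observed, and only approximately.

**Theorem 1.** *Let $(B,\Gamma),(B',\Gamma')\in\mathcal M(r,m)$, with possibly different partitions, and put $\Sigma=BB^\intercal+\Gamma$ and $\Sigma'=B'B'^\intercal+\Gamma'$. Suppose that, for some $\epsilon\ge0$,*
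$$\Sigma\sim_\epsilon\Sigma'\ \text{ on }\mathbb R^D\quad\text{whenever }|D|\le10rm.$$

*(i) There is a set $A$ with $|A|\le10rm$ such that*
$$\Gamma\sim_{4\epsilon}H\oplus G,\qquad\Gamma'\sim_{13\epsilon}H'\oplus G,\tag{2}$$
*where $H$ and $H'$ are indexed by $A$, and $G$ is indexed by $A^c$ and block diagonal with blocks of size at most $m$. In particular, $\Gamma\sim_{17\epsilon}\Gamma'$ on $\mathbb R^{A^c}$.*

*(ii) $\Sigma\sim_{17\epsilon}\Sigma'$ on a subspace of codimension at most $4r$.*

We call $A$ the exceptional set. The difficulty is that blocks of the two partitions may overlap in a chain that connects all $d$ assets, so the models cannot be compared block by block. The proof shows that all but $4r$ blocks of each partition can be cut along the other at little cost.

### 3.2 Estimation Procedure

Theorem 1 suggests fitting the variances of small portfolios. To estimate the precision matrix on the exceptional set as well, we add diversified hedges. An exceptional asset may track the factors so closely that only such hedges reveal its residual risk.

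Fix an integer $s$ with $\min(20rm,d)\le s\le d$, and put
$$\ell=s\log(ed/s),\qquad\epsilon_n=\sqrt{\ell/n},\qquad n_0=\lceil n\epsilon_n\rceil.$$
Split the returns into a short initial sample and the remainder:
$$\widehat\Sigma_0=\frac n{n_0}\sum_{i\le n_0}(\Delta_i^nY)(\Delta_i^nY)^\intercal,\qquad\widehat\Sigma_1=\frac n{n-n_0}\sum_{i>n_0}(\Delta_i^nY)(\Delta_i^nY)^\intercal.$$
To *fit* a matrix $M$ on a family of subspaces means to choose a pair in $\mathcal M(r,m)$ that minimizes, to within $1/n$, the least $\delta$ such that $BB^\intercal+\Gamma\sim_\delta M$ on each subspace. Searching over rational entries makes the choice measurable.

1. Fit $\widehat\Sigma_0$ on all $\mathbb R^D$ with $|D|\le s$. Call the result $(\bar B,\bar\Gamma)$.
2. For each such $D$, put $S=D^c$ and let $\mathcal H_D\subset\mathbb R^S$ be the column span of $(\bar\Gamma_{SS})^{-1}\bar B_S$. These are estimated factor-mimicking portfolios that avoid $D$.
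3. Fit $\widehat\Sigma_1$ on all $\mathcal T_D=\mathbb R^D+\mathcal H_D$ with $|D|\le s$. Call the result $(\widehat B,\widehat\Gamma)$, and set $\widehat\Sigma=\widehat B\widehat B^\intercal+\widehat\Gamma$.

The estimator is positive definite by construction. The hedges are formed before the returns used to evaluate them are observed, so the two subsamples need not be independent.

### 3.3 Asymptotic Theory

Our first bound places no condition on the loadings, and $r$ and $m$ need only be upper bounds.

**Theorem 2.** *Suppose Assumptions 1 and 2 hold and $\epsilon_n\le c$. With probability at least $1-4e^{-\ell}$:*

*(i) $\widehat\Sigma\sim_{C\epsilon_n}\Sigma$ on every $\mathcal T_D$ with $|D|\le s$;*

*(ii) $\widehat\Sigma\sim_{C\epsilon_n}\Sigma$ on a subspace of codimension at most $4r$;*

*(iii) $\widehat\Gamma\sim_{C\epsilon_n}\Gamma$ on $\mathbb R^{A^c}$ for some $A$ with $|A|\le10rm$.*

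*In this theorem, $c$ and $C$ depend only on $K$.*

The subspace and the set $A$ depend on the unknown truth. For the precision matrix, the exceptions disappear once the factors are strong enough. For $s<d$, define
$$\lambda=\min_{|S^c|\le s}\lambda_{\min}\left(B_S^\intercal(\Gamma_{SS})^{-1}B_S\right),\qquad\Lambda=1+\frac d{m\lambda}.\tag{3}$$
Thus $\lambda$ is the signal-to-noise ratio of the factors after any $s$ assets are deleted. Roughly, $\Lambda$ is bounded when each group of $m$ assets contributes a constant amount of information on average.

**Theorem 3.** *Let $s<d$. On the event in Theorem 2, if $\Lambda^2\epsilon_n\le c$, there is a matrix $T$ such that*
$$T^\intercal\widehat\Sigma T\sim_{C\Lambda\epsilon_n}\Sigma,\qquad|Tw-w|_\Gamma\le C\Lambda\epsilon_n|w|_\Gamma\quad\text{for all }w\in\mathbb R^d.\tag{4}$$
*Moreover,*
$$\left\|\Gamma^{1/2}\left(\widehat\Sigma^{-1}-\Sigma^{-1}\right)\Gamma^{1/2}\right\|\le C\Lambda\epsilon_n.\tag{5}$$

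By (4), the true risk of every portfolio is close to the estimated risk of a nearby portfolio. Neither bound involves the condition number of $\Gamma$, and a single block may carry most of the information about the factors.

Theorem 3 uses the true number of factors, which can be estimated. Compute $s$ from an upper bound on $r$, and select the fewest factors for which Step 1 attains $\delta\le\epsilon_n^{1/4}$. Appendix A.3 shows that this selects $r$ whenever $\Lambda^4\epsilon_n\le c$.

**Corollary 1.** *Suppose Assumptions 1–3 hold with $r$ and $K$ fixed, $d\to\infty$, and $m\log(ed/m)=o(n)$. Take $s=20rm$ if $40r^2K^3m\le d$, and $s=d$ otherwise. Then*
$$\left\|\widehat\Sigma^{-1}-\Sigma^{-1}\right\|=O_p\left(\sqrt{\frac{m\log(ed/m)}n}\right).$$

The rate has no separate term for the latent factors. It is optimal even with constant volatility. We say that a class of models has *lower bound* $\rho$ if every estimator of $\Sigma^{-1}$ has operator-norm error at least $c\min(\rho,1)$, with probability at least $1/2$, under some model in the class.

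**Theorem 4.** *Consider models with constant spot covariances and no drift. Let $K\ge4r$ and $d\ge C$.*

*(i) The class satisfying Assumptions 1–3 has lower bound $\sqrt{m\log(ed/m)/n}$.*

*(ii) If $m\ge C$, it has lower bound $\sqrt{m/n}$ even when the partition is disclosed.*

*(iii) If $r=1$, $s\le d/5$, and $\lambda_0\ge1$, the class with $\Gamma=\mathrm I$ and $\lambda\ge\lambda_0$ has lower bound $\sqrt{d/(n\lambda_0)}$.*

By part (ii), a correct classification improves the minimax error by at most a factor of order $\sqrt{\log(ed/m)}$. Part (iii) shows that some exceptional directions are unavoidable in Theorem 2(ii). It also shows that the condition $\lambda\gtrsim d/m$, which keeps $\Lambda$ bounded, is necessary for our rate up to the logarithm.

The classification may still have considerable computational value. Our estimator uses exhaustive search, and the model contains the problem of distinguishing $\mathrm I$ from $\mathrm I+\theta vv^\intercal$ for an $m$-sparse unit vector $v$. Under the planted clique conjecture, that problem is hard in suitable regimes for $\theta$ nearly as large as $m/\sqrt n$ (Brennan and Bresler, 2019). We therefore do not expect a polynomial-time method to attain our rate in general.

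## 4 Conclusion

The low-rank plus block-diagonal model can be estimated without knowing its blocks, at a logarithmic cost in sample size. Two versions of the model that nearly agree on small portfolios nearly agree in all but $4r$ directions. When the factors are pervasive, estimated hedges control the remaining directions well enough to give the minimax rate for the precision matrix at every block size. Our analysis is theoretical, and it does not cover price jumps, microstructure noise, or asynchronous trading.

## Appendix A Mathematical Proofs

### Appendix A.1 Proof of Theorem 1

Let $\mathcal P$ and $\mathcal P'$ be the two partitions. A *cell* is a nonempty intersection of a block of $\mathcal P$ with a block of $\mathcal P'$.

*Step 1: each sign change expands few blocks.* Let $\mathcal G$ be the group of diagonal matrices with diagonal entries $\pm1$ that are constant on the blocks of $\mathcal P'$. Every $\tau\in\mathcal G$ satisfies $\tau\Gamma'\tau=\Gamma'$ and preserves supports. Say that $\tau$ *expands* $I\in\mathcal P$ if $\Gamma[\tau u]>e^{2\epsilon}\Gamma[u]$ for some $u\in\mathbb R^I$.

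Suppose $\tau$ expands $2r+1$ distinct blocks, with witnesses $u_1,\dots,u_{2r+1}$. Some nonzero $u=\sum_ia_iu_i$ satisfies the $2r$ equations $B^\intercal u=0$ and $B'^\intercal\tau u=0$. Its support has size at most $(2r+1)m$, so
$$\Gamma[\tau u]\le\Sigma[\tau u]\le e^\epsilon\Sigma'[\tau u]=e^\epsilon\Gamma'[\tau u]=e^\epsilon\Gamma'[u]\le e^\epsilon\Sigma'[u]\le e^{2\epsilon}\Sigma[u]=e^{2\epsilon}\Gamma[u].$$
But block diagonality gives $\Gamma[\tau u]=\sum_ia_i^2\Gamma[\tau u_i]>e^{2\epsilon}\Gamma[u]$. Hence each $\tau$ expands at most $2r$ blocks.

*Step 2: most blocks can be cut into cells.* Call a block *bad* if at least half of $\mathcal G$ expands it, and *good* otherwise. By Step 1 and double counting, at most $4r$ blocks are bad.

Let $I$ be good, and let $\mathcal G_I$ be the set of elements that do not expand it. Since $|\mathcal G_I|>|\mathcal G|/2$, the sets $\tau\mathcal G_I$ and $\mathcal G_I$ intersect for every $\tau$. Every $\tau$ is therefore a product of two elements of $\mathcal G_I$, and
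$$\Gamma[\tau u]\le e^{4\epsilon}\Gamma[u]\qquad\text{for all }\tau\in\mathcal G,\ u\in\mathbb R^I.$$
Replacing $u$ by $\tau u$ gives the matching lower bound. Averaging $\tau\Gamma\tau$ over $\mathcal G$ deletes exactly the entries that join different cells.

Let $\widetilde\Gamma$ be $\Gamma$ with these entries deleted in all good blocks. Define $\widetilde\Gamma'$ in the same way, with the two models interchanged. We have shown that
$$\widetilde\Gamma\sim_{4\epsilon}\Gamma,\qquad\widetilde\Gamma'\sim_{4\epsilon}\Gamma'.\tag{A.1}$$
Let $A_*$ be the union of the bad blocks of both partitions. It is a union of cells, and $|A_*|\le8rm$. Both $\widetilde\Gamma$ and $\widetilde\Gamma'$ are block diagonal for the partition consisting of $A_*$ and the cells outside it.

*Step 3: most cells agree.* If $B^\intercal u=0$ and $u$ has at most $10rm$ nonzero entries, then (A.1) gives
$$\widetilde\Gamma'[u]\le e^{4\epsilon}\Sigma'[u]\le e^{5\epsilon}\Sigma[u]=e^{5\epsilon}\Gamma[u]\le e^{9\epsilon}\widetilde\Gamma[u].\tag{A.2}$$
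Suppose $r+1$ cells outside $A_*$ each support a vector $u_i$ with $\widetilde\Gamma'[u_i]>e^{9\epsilon}\widetilde\Gamma[u_i]$. A nonzero combination of them in the kernel of $B^\intercal$ would contradict (A.2). By this argument and its mirror image, $\widetilde\Gamma\sim_{9\epsilon}\widetilde\Gamma'$ on all but at most $2r$ cells outside $A_*$.

Add those cells to $A_*$ to form $A$. Then $|A|\le10rm$, and $\widetilde\Gamma\sim_{9\epsilon}\widetilde\Gamma'$ on $\mathbb R^{A^c}$. Part (i) follows with $H=\widetilde\Gamma_{AA}$, $H'=\widetilde\Gamma'_{AA}$, and $G=\widetilde\Gamma_{A^cA^c}$.

*Step 4.* Consider the subspace defined by the $4r$ equations
$$B^\intercal w=B'^\intercal w=B^\intercal w_A=B'^\intercal w_A=0.$$
Apply (A.2) and its mirror image to $w_A$, and Step 3 to $w_{A^c}$. This gives $\widetilde\Gamma\sim_{9\epsilon}\widetilde\Gamma'$ on the subspace. There $\Sigma[w]=\Gamma[w]$ and $\Sigma'[w]=\Gamma'[w]$, so part (ii) follows from (A.1). □

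### Appendix A.2 Proof of Theorem 2

Constants in this subsection depend only on $K$.

**Lemma 1.** *Suppose Assumption 1 holds. Let $J$ be a window of $k$ sampling intervals starting at $t_0$. Let $\widehat\Sigma_J$ and $\Sigma_J$ be the realized and integrated covariances over $J$, each divided by $k/n$. If $\mathcal V$ is an $\mathcal F_{t_0}$-measurable subspace of dimension at most $x$, where $1\le x\le ck$, then with probability at least $1-2e^{-x}$,*
$$\widehat\Sigma_J\sim_{C\sqrt{x/k}}\Sigma_J\quad\text{on }\mathcal V.$$

*Proof.* Condition on $\mathcal F_{t_0}$, and first replace $Y$ by its martingale part. Fix $w\in\mathcal V$ with $c_*[w]=1$. The martingale $U=w^\intercal Y$ has spot variance at most $K$, so
$$\mathbb P\left(|\Delta_i^nU|>y\mid\mathcal F_{(i-1)/n}\right)\le2e^{-ny^2/(2K)}.$$
Hence the martingale differences $\xi_i=n\{(\Delta_i^nU)^2-\Delta_i^n[U,U]\}$ satisfy
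$$\mathbb E\left(e^{\theta\xi_i}\mid\mathcal F_{(i-1)/n}\right)\le e^{C\theta^2}\qquad\text{for }|\theta|\le c.$$
Their average is $\widehat\Sigma_J[w]-\Sigma_J[w]$. By Chernoff's bound, it exceeds $C\sqrt{x/k}$ in absolute value with probability at most $2e^{-4x}$.

The unit sphere of $(\mathcal V,|\cdot|_{c_*})$ has a $1/4$-net of size at most $9^x\le e^{3x}$. The norm of a quadratic form is at most twice its largest absolute value on such a net. A union bound therefore makes the estimate uniform in $w$.

Restoring the drift changes $\widehat\Sigma_J[w]^{1/2}$ by at most $\sqrt{K/n}$, because $|w^\intercal\mu_t|\le\sqrt K$. Since $1/K\le\Sigma_J[w]\le K$, the claim follows. □

*Proof of Theorem 2.* Let $(B^\circ,\Gamma^\circ)\in\mathcal M(r,m)$ and $\Sigma^\circ$ be formed from the averages of $e_t$ and $g_t$ over $[0,n_0/n]$. Let $\Sigma^+$ be the average spot covariance over the rest of $[0,1]$.

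There are at most $(ed/s)^s=e^\ell$ sets $D$ with $|D|\le s$. Each $\mathcal T_D$ is $\mathcal F_{n_0/n}$-measurable and has dimension at most $s+r\le2\ell$. Apply Lemma 1 to both windows with $x=2\ell$, noting that $\epsilon_n\le n_0/n\le2\epsilon_n$. With probability at least $1-4e^{-\ell}$, simultaneously for all $D$,
$$\widehat\Sigma_0\sim_{C\sqrt{\epsilon_n}}\Sigma^\circ\ \text{ on }\mathbb R^D,\qquad\widehat\Sigma_1\sim_{C\epsilon_n}\Sigma^+\ \text{ on }\mathcal T_D.\tag{A.3}$$
Since $\Sigma=(n_0/n)\Sigma^\circ+(1-n_0/n)\Sigma^+$ and $\Sigma^\circ\preceq K^2\Sigma^+$, we also have $\Sigma\sim_{C\epsilon_n}\Sigma^+$.

The pairs $(B^\circ,\Gamma^\circ)$ and $(B,\Gamma)$ are candidates in Steps 1 and 3, respectively. The selected pairs fit at least as well, up to $1/n\le\epsilon_n$. Thus
$$\bar B\bar B^\intercal+\bar\Gamma\sim_{C\sqrt{\epsilon_n}}\Sigma^\circ\ \text{ on }\mathbb R^D,\qquad\widehat\Sigma\sim_{C\epsilon_n}\Sigma\ \text{ on }\mathcal T_D.\tag{A.4}$$
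This proves (i). Parts (ii) and (iii) follow from Theorem 1. □

### Appendix A.3 Proofs of Theorem 3 and Corollary 1

We first show that, outside the exceptional set, a factor-neutral portfolio of one model is close to a factor-neutral portfolio of the other.

**Lemma 2.** *In the setting of Theorem 1, let $S\subset A^c$ satisfy $B_S^\intercal(\Gamma_{SS})^{-1}B_S\succeq\lambda\mathrm I$ for some $\lambda>0$. Put $\Lambda=1+d/(m\lambda)$, and suppose $\Lambda\epsilon\le c$. Then $B'_S$ has rank $r$. Moreover, there is a linear map $z\mapsto z'$ from $\{z\in\mathbb R^S:B^\intercal z=0\}$ into $\mathbb R^S$ such that*
$$B'^\intercal z'=0,\qquad|z'-z|_\Gamma\le C\Lambda\epsilon|z|_\Gamma.$$

*Proof.* Merge the blocks of $G_{SS}$ greedily into at most $2d/m$ groups, each of size at most $2m$. Write $v_j$ for the part of $v\in\mathbb R^S$ in group $j$. By (2) and the Cauchy–Schwarz inequality,
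$$\sum_j|v_j|_\Gamma\le C\sqrt{d/m}\,|v|_\Gamma\le C\sqrt{\Lambda\lambda}\,|v|_\Gamma.\tag{A.5}$$

We use two systems of hedges. The first is
$$W=(\Gamma_{SS})^{-1}B_S\left(B_S^\intercal(\Gamma_{SS})^{-1}B_S\right)^{-1},$$
extended by zero outside $S$. It satisfies $B^\intercal W=\mathrm I$ and $|Wb|_\Gamma\le\|b\|/\sqrt\lambda$.

For the second, consider vectors of unit $\Gamma$-norm supported on a single group. Choose $r$ of them as the columns of a matrix $P$ that maximizes $|\det(B^\intercal P)|$. The maximum is positive because $B_S$ has rank $r$. Put $V=P(B^\intercal P)^{-1}$, so that $B^\intercal V=\mathrm I$.

If $u$ is supported on one group, Cramer's rule and maximality bound every entry of $(B^\intercal P)^{-1}B^\intercal u$ in absolute value by $|u|_\Gamma$. Hence
$$|VB^\intercal u|_\Gamma\le r|u|_\Gamma.\tag{A.6}$$
Applying (A.5) and (A.6) to $Vb=VB^\intercal Wb$ gives
$$|Vb|_\Sigma^2=\|b\|^2+|Vb|_\Gamma^2\le C\Lambda\|b\|^2.\tag{A.7}$$

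Let $N=B'B'^\intercal-BB^\intercal=(\Sigma'-\Sigma)-(\Gamma'-\Gamma)$. Suppose $x,y\in\mathbb R^S$ are jointly supported on at most $r+1$ groups. Their joint support has size at most $10rm$, so (1) and Theorem 1 give
$$|x^\intercal Ny|\le C\epsilon|x|_\Sigma|y|_\Sigma.\tag{A.8}$$
Put $Q=B'^\intercal V$. By (A.7) and (A.8),
$$\|Q^\intercal Q-\mathrm I\|=\|V^\intercal NV\|\le C\Lambda\epsilon\le1/2.$$
Thus $Q$ is invertible, and $B'_S$ has rank $r$.

Let $L=Q^{-1}B'^\intercal-B^\intercal$. For $u$ supported on one group, set $\tilde u=u-VB^\intercal u$. Then $B^\intercal\tilde u=0$, so $|\tilde u|_\Sigma\le(1+r)|u|_\Gamma$ by (A.6). Also $V^\intercal N\tilde u=Q^\intercal Q\,Lu$. By (A.7) and (A.8), $\|Lu\|\le C\epsilon\sqrt\Lambda\,|u|_\Gamma$. Summing over the groups with (A.5) yields
$$\|Lv\|\le C\Lambda\epsilon\sqrt\lambda\,|v|_\Gamma\qquad\text{for all }v\in\mathbb R^S.$$
In particular, $\|LW\|\le C\Lambda\epsilon\le1/2$. Define
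$$z'=z-W(\mathrm I+LW)^{-1}Lz.$$
Then $Q^{-1}B'^\intercal z'=(B^\intercal+L)z'=0$, and $|z'-z|_\Gamma\le2\|Lz\|/\sqrt\lambda\le C\Lambda\epsilon|z|_\Gamma$. □

*Proof of Theorem 3.* Work on the event (A.3). Apply Theorem 1 to the two relations in (A.4), taking the true model as the unprimed one each time. Let $A_0$ and $A_1$ be the respective exceptional sets. Put $D=A_0\cup A_1$ and $S=D^c$, so that $|D|\le20rm\le s$.

Assumption 1 gives $K^{-2}\Gamma\preceq\Gamma^\circ\preceq K^2\Gamma$, and likewise for the factor covariances. Hence $B^\circ$ and $B$ have the same column space, and
$$(B_S^\circ)^\intercal(\Gamma^\circ_{SS})^{-1}B^\circ_S\succeq K^{-4}\lambda\,\mathrm I.$$

*Step 1: decomposing a portfolio.* By (2), the coordinate projection onto $\mathbb R^{A_1^c}$ is bounded in the $\Gamma$-norm. The projection onto $\mathbb R^{A_0^c}$ is bounded in the equivalent $\Gamma^\circ$-norm. Composing them gives
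$$|w_S|_\Gamma\le C|w|_\Gamma\qquad\text{for all }w\in\mathbb R^d.\tag{A.9}$$

On $\mathbb R^S$, the norms defined by $\bar\Gamma$, $\Gamma^\circ$, and $\Gamma$ are equivalent up to constants. Let $\Pi$ be the $\bar\Gamma$-orthogonal projection of $\mathbb R^S$ onto $\mathcal H_D$. Its kernel is $\{z\in\mathbb R^S:\bar B^\intercal z=0\}$. Let $\mathcal N=\{z\in\mathbb R^S:B^\intercal z=0\}$.

Lemma 2, applied to $(B^\circ,\Gamma^\circ)$ and $(\bar B,\bar\Gamma)$, shows that $\dim\mathcal H_D=r$ and that
$$|\Pi z|_{\bar\Gamma}\le C\Lambda\sqrt{\epsilon_n}\,|z|_{\bar\Gamma}\le\tfrac12|z|_{\bar\Gamma}\qquad\text{for }z\in\mathcal N.$$
For $h\in\mathcal H_D$ and $z\in\mathcal N$, it follows that
$$|h+z|_{\bar\Gamma}\ge|z-\Pi z|_{\bar\Gamma}\ge\tfrac12|z|_{\bar\Gamma}.$$
Since $\dim\mathcal N=|S|-r$, we have $\mathbb R^S=\mathcal H_D\oplus\mathcal N$. Together with (A.9), this gives every $w\in\mathbb R^d$ a unique decomposition
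$$w=a+z,\qquad a\in\mathcal T_D,\quad z\in\mathcal N,\quad|z|_\Sigma=|z|_\Gamma\le C|w|_\Gamma.\tag{A.10}$$
In particular, $|a|_\Sigma\le C|w|_\Sigma$.

*Step 2: constructing $T$.* Apply Lemma 2 to $(B,\Gamma)$ and $(\widehat B,\widehat\Gamma)$, and set $Tw=a+z'$. This map is linear, and the second bound in (4) follows from (A.10). Since $B^\intercal z=0$ and $\widehat B^\intercal z'=0$,
$$\widehat\Sigma[Tw]-\Sigma[w]=\left(\widehat\Sigma[a]-\Sigma[a]\right)+2\left(a^\intercal\widehat\Gamma z'-a^\intercal\Gamma z\right)+\left(\widehat\Gamma[z']-\Gamma[z]\right).$$

The first term is at most $C\epsilon_n\Sigma[a]$ in absolute value, by (A.4). The third is at most $C\Lambda\epsilon_n\Gamma[z]$, by Theorem 1(i) and Lemma 2.

For the second term, $z'$ vanishes on $A_1$, so $(H\oplus G)z'=(H'\oplus G)z'$. By (1) and (2),
$$|a^\intercal(\widehat\Gamma-\Gamma)z'|\le C\epsilon_n\left(|a|_\Gamma+|a|_{\widehat\Gamma}\right)|z'|_\Gamma\le C\epsilon_n|a|_\Sigma|z|_\Gamma.$$
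The last step uses $|a|_{\widehat\Gamma}\le|a|_{\widehat\Sigma}\le C|a|_\Sigma$, which holds because $a\in\mathcal T_D$. Also, $|a^\intercal\Gamma(z'-z)|\le C\Lambda\epsilon_n|a|_\Sigma|z|_\Gamma$.

With (A.10), these estimates give $|\widehat\Sigma[Tw]-\Sigma[w]|\le C\Lambda\epsilon_n\Sigma[w]$. This proves (4).

*Step 3: inverting.* Put $\widetilde T=\Gamma^{1/2}T\Gamma^{-1/2}$ and $\Omega=\Gamma^{1/2}(T^\intercal\widehat\Sigma T)^{-1}\Gamma^{1/2}$. By (4),
$$\|\widetilde T-\mathrm I\|\le C\Lambda\epsilon_n,\qquad\Omega\sim_{C\Lambda\epsilon_n}\Gamma^{1/2}\Sigma^{-1}\Gamma^{1/2}\preceq\mathrm I.$$
Since $\Gamma^{1/2}\widehat\Sigma^{-1}\Gamma^{1/2}=\widetilde T\Omega\widetilde T^\intercal$, bound (5) follows. □

*The number of factors.* Work on the event (A.3), with $\Lambda^4\epsilon_n\le c$. A fit with $r$ factors attains $\delta\le C\sqrt{\epsilon_n}\le\epsilon_n^{1/4}$. Suppose a fit with fewer factors also meets the threshold, and pad its loadings with zero columns. Together with $(B^\circ,\Gamma^\circ)$, it satisfies the hypothesis of Theorem 1 with $\epsilon=2\epsilon_n^{1/4}$. Lemma 2 with $S=A^c$ then forces its loadings to have rank $r$, a contradiction. □

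*Proof of Corollary 1.* In both cases $\ell\le Cm\log(ed/m)$, and $\ell\ge\log(ed)\to\infty$.

If $s=d$, Theorem 2(i) gives $\widehat\Sigma\sim_{C\epsilon_n}\Sigma$ on all of $\mathbb R^d$. The claim follows from $\Sigma\succeq\mathrm I/K$.

Otherwise $s\le d/(2rK^3)$. For $|S^c|\le s$,
$$\beta_S^\intercal\beta_S\succeq\left(d/K-srK^2\right)\mathrm I\succeq\frac d{2K}\mathrm I.$$
Since $\|\Gamma\|\le Km$ and $\mathrm E\succeq\mathrm I/K$, we obtain $\lambda\ge d/(2K^3m)$, and so $\Lambda\le1+2K^3$. The claim follows from (5) and $\|\Gamma^{-1}\|\le K$. □

### Appendix A.4 Proof of Theorem 4

The scaled returns $\sqrt n\,\Delta_i^nY$ are independent $N(0,\Sigma)$ vectors. We use two standard facts.

First, let $1\le k\le p/4$. Lemma 4.10 of Massart (2007) provides a family of $k$-subsets of a $p$-set whose pairwise intersections have size at most $3k/4$ and whose log cardinality is at least $ck\log(p/k)$. Let $\Theta$ be the set of their normalized indicator vectors, and put $L=\log|\Theta|$. Distinct $v,v'\in\Theta$ satisfy $0\le v^\intercal v'\le3/4$.

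Second, suppose $L\ge4\log2$ and each distribution indexed by $\Theta$ has Kullback–Leibler divergence at most $L/4$ from a common reference. Fano's inequality shows that any rule misidentifies some index with probability at least $1/2$. It therefore suffices to bound the separation of the precision matrices from below. In each case that follows, $L\ge4\log2$ holds because $d\ge C$ or $m\ge C$.

(i) Take $\mathrm E=\mathrm I$, and let the columns of $\beta$ be the indicators of $r$ disjoint sets of $\lfloor d/(2r)\rfloor$ assets. Construct $\Theta$ on the remaining $p\ge d/2$ assets, with $k=\min(m,\lfloor p/4\rfloor)$. Then $L\ge cm\log(ed/m)$. Put
$$\Gamma_v=\mathrm I+\theta vv^\intercal,\qquad\theta^2=\min(1,L/n).$$
Assumptions 1–3 hold. The divergence from the model with $\Gamma=\mathrm I$ is $n\{\theta-\log(1+\theta)\}/2\le L/4$. Moreover,
$$\left\|\Sigma_v^{-1}-\Sigma_{v'}^{-1}\right\|=\frac\theta{1+\theta}\sqrt{1-(v^\intercal v')^2}\ge\frac\theta4.$$

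(ii) Use the same construction inside one fixed block of $p'=\min(m,p)\ge m/2$ assets with zero loadings, taking $k=\lfloor p'/4\rfloor$. All the models now share one partition, and $L\ge cm$.

(iii) Let $u_0$ be the normalized indicator of $\lfloor d/2\rfloor$ assets. Construct $\Theta$ on the other $p$ assets with $k=\lfloor p/4\rfloor$, so that $L\ge cd$. Put
$$\theta=4\lambda_0,\qquad\eta^2=\min\left(\frac12,\frac L{2n\theta}\right),\qquad u_v=\sqrt{1-\eta^2}\,u_0+\eta v,\qquad\Sigma_v=\mathrm I+\theta u_vu_v^\intercal.$$
Deleting $s\le d/5$ assets leaves at least half of the support of $u_0$, so $\lambda\ge\theta/4=\lambda_0$. The divergence from the model with covariance $\mathrm I+\theta u_0u_0^\intercal$ is $n\theta^2\eta^2/\{2(1+\theta)\}\le L/4$. Finally, $0\le u_v^\intercal u_{v'}\le1-\eta^2/4$ for $v\ne v'$, so the precision matrices are at least $\eta/4$ apart. □
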